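# Small decision trees are a subclass of (p,q)-decision lists, and can be learned with fewer mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum proved that a rank-$r$ decision tree with $m$ leaves is equivalent to an $r$-decision list of length at most $m$. We strengthen this containment by placing trees in the $(p,q)$-decision lists, a subclass of the $(p+q)$-decision lists. Blum's theorem is the case $p=0$. Every tree with fewer than $\sum_{i=0}^{q+1}\binom{p+q+1}{i}$ leaves is equivalent to such a list, and this threshold is exact for all $p$ and $q$.

The finer containment gives better learning bounds. For noise-free examples labeled by a tree with $m=n^{\Theta(1)}$ leaves over $n$ variables, Blum's theorem gives a mistake bound of $n^{(1+o(1))\log_2 m}$. We obtain $n^{(1/2+o(1))\log_2 m}$ for both the number of mistakes and the time per trial. We also obtain $n^{\varepsilon\log_2 m}$ mistakes in time $n^{O(\log m)}$ for every fixed $\varepsilon>0$, and $n^{O(\log n/\log\log n)}$ mistakes in quasipolynomial time.

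*Keywords:* Machine learning theory, decision trees, decision lists, mistake bounds, sample complexity

## 1. Introduction

Ehrenfeucht and Haussler [4] introduced the rank of a decision tree and observed that a tree with $m$ leaves has rank at most $\log m$. (Logarithms are to base 2.) They deduced that such trees over $n$ variables can be learned under any distribution with $n^{O(\log m)}$ time and examples. Blum [2] showed that every rank-$r$ tree with $m$ leaves is equivalent to an $r$-decision list, in the sense of Rivest [11], of length at most $m$. The on-line algorithm for decision lists, due to Littlestone and generalized by Helmbold, Sloan, and Warmuth [5], therefore learns these trees with $O(mN)$ mistakes. Here $N$ is the number of terms with at most $\log m$ literals. For $m=n^{\Theta(1)}$ this bound is $n^{(1+o(1))\log m}$.

The parity of $r$ variables shows that the terms in Blum's theorem cannot be shortened. In this note we show that the list can nevertheless be given much more structure. We divide the literals of a term into two kinds, with budgets $p$ and $q$, and call the result a $(p,q)$-decision list. We define a matching $p$-rank, which is the usual rank when $p=0$, and prove that a tree of $p$-rank at most $q$ with $m$ leaves is equivalent to a $(p,q)$-decision list of length at most $m$. In particular this holds whenever
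$$m<\sum_{i=0}^{q+1}\binom{p+q+1}{i},$$
and the right side cannot be increased. For example, Blum's theorem turns a tree with $4^k$ leaves into a $(0,2k)$-decision list, and ours turns it into a $(k,k)$-decision list.

The distinction matters because only the second kind of literal costs a factor of $n$ in the mistake bound. The first kind costs a factor of $n$ in time, but only a constant factor in mistakes. For noise-free examples and a known bound $m=n^{\Theta(1)}$ on the number of leaves, we obtain the following deterministic learners.

| | Mistakes | Time per trial |
|---|---|---|
| Blum [2] | $n^{(1+o(1))\log m}$ | $n^{(1+o(1))\log m}$ |
| Corollary 6(a) | $n^{(1/2+o(1))\log m}$ | $n^{(1/2+o(1))\log m}$ |
| Corollary 6(b), any fixed $\varepsilon>0$ | $n^{\varepsilon\log m}$ | $n^{O(\log m)}$ |
| Corollary 6(c) | $n^{O(\log n/\log\log n)}$ | $n^{O(\log^2 n/\log\log n)}$ |

Each mistake bound yields a corresponding bound on the number of examples in the distribution-free PAC model.

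Ehrenfeucht and Haussler asked whether their sample size can be reduced to $\mathrm{poly}(n,m)$; see [7]. The closest earlier work on this question is by Klivans and Servedio [7]. They combine Blum's theorem with polynomial threshold functions to get $2^{\tilde O(m^{1/3})}\log n$ mistakes in time $n^{\tilde O(m^{1/3})}$, which helps when $m$ is polylogarithmic in $n$. Simon [12] learns trees of constant rank $r$ with $O(n^{2r})$ equivalence queries. To our knowledge, no quasipolynomial-time distribution-free learner for polynomial-size trees was known to use only $n^{o(\log n)}$ random examples or to make only that many mistakes.

We do not reach a polynomial sample size, and our total running time remains $n^{\Theta(\log m)}$ at best. There may be little room to improve the latter. Vardi [13] rules out time $n^{o(\log n/(\log\log n)^2)}$ for trees with $n$ leaves, assuming that learning with errors is exponentially hard.

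Several ingredients of our proofs are borrowed. The containment extends the arguments of [2,4]. The learner combines the demotion of rules from [5], the recursion on literals from [4], and the weighted majority algorithm of Littlestone and Warmuth [8]. Trying every variable at each node of a shallow tree is a standard method; see Mehta and Raghavan [9]. Our schedule of restarts is the one underlying universal trees for parity games [6,3].

### 1.1. Definitions

Examples are points of $\{0,1\}^n$, where $n\ge2$. A *term* $t$ is a conjunction of literals, and $|t|$ denotes their number. A *decision list* is a sequence of items $t\Rightarrow b$, with $b\in\{0,1\}$, whose last term is identically true. It outputs the bit of the first item whose term the example satisfies. Its *length* is its number of items, and it is a *$k$-decision list* if $|t|\le k$ for all its terms.

In a *decision tree*, each internal node tests a variable and sends the example to the left subtree on 0 and to the right subtree on 1. Each leaf carries an output bit.

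For a list $L$, let $t\wedge L$ be the sequence obtained by conjoining $t$ to every term of $L$. The concatenation $(t\wedge L',\,L'')$ is a decision list. It agrees with $L'$ where $t$ holds and with $L''$ elsewhere, and its length is the sum of the two lengths.

For integers $p,q\ge0$, the **$(p,q)$-decision lists** are generated by three rules.

1. A single item $\mathrm{true}\Rightarrow b$ is a $(p,q)$-decision list.
2. *(Guard.)* Let $t$ be a term on $i$ distinct variables, where $1\le i\le q$. If $L'$ is a $(p,q-i)$-decision list and $L''$ is a $(p,q)$-decision list, then $(t\wedge L',\,L'')$ is a $(p,q)$-decision list. We call $t$ a *guard*.
3. *(Split.)* Let $p\ge1$ and let $v$ be a variable. If $L_0$ and $L_1$ are $(p-1,q)$-decision lists, then $(\bar v\wedge L_0,\,L_1)$ is a $(p,q)$-decision list.

Thus a guard is charged only to the part of the list that it guards, while a split is charged to both parts. By induction, every $(p,q)$-decision list is a $(p+q)$-decision list. The $(0,q)$-decision lists compute the same functions as Rivest's $q$-decision lists, and the $(p,0)$-decision lists compute the same functions as decision trees of depth at most $p$.

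Write $a\oplus b=\max\{a,\,b,\,\min(a,b)+1\}$. The **$p$-rank** of a single leaf is 0. For a tree $T$ with subtrees $T_0$ and $T_1$, define
$$
\operatorname{rank}_p(T)=\min\Big\{\operatorname{rank}_p(T_0)\oplus\operatorname{rank}_p(T_1),\ \ \max\big(\operatorname{rank}_{p-1}(T_0),\operatorname{rank}_{p-1}(T_1)\big)\Big\},
$$
where the second entry is omitted if $p=0$. Then $\operatorname{rank}_0$ is the rank of [4]. Since $\oplus$ is monotone, $\operatorname{rank}_p(T)\le\operatorname{rank}_0(T)$ for every $p$.

Finally, put
$$\Phi(p,q)=\sum_{i=0}^{q+1}\binom{p+q+1}{i}.$$
For $p,q\ge0$ the same formula gives $\Phi(p,-1)=1$ and $\Phi(-1,q)=\Phi(0,q-1)=2^q$. Pascal's rule gives
$$\Phi(p,q)=\Phi(p-1,q)+\Phi(p,q-1).\tag{1}$$

## 2. The containment theorem

We begin with a bound on the $p$-rank. For $p=0$ it is the logarithmic bound of [4].

**Lemma 1.** *Let $p,q\ge0$. A decision tree with fewer than $\Phi(p,q)$ leaves has $p$-rank at most $q$.*

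**Proof.** We use induction on the number $m$ of leaves, for all $p$ and $q$ together. The case $m=1$ is clear. Otherwise let the two subtrees have $m'\le m''$ leaves.

Suppose first that $m'<\Phi(p,q-1)$. Then $q\ge1$, because $\Phi(p,-1)=1$. By induction the smaller subtree has $p$-rank at most $q-1$ and the larger has $p$-rank at most $q$. So the tree has $p$-rank at most $(q-1)\oplus q=q$.

Suppose instead that $m'\ge\Phi(p,q-1)$. By (1),
$$\Phi(p,q-1)\le m'\le m''=m-m'<\Phi(p-1,q).$$
The two ends are equal when $p=0$, so $p\ge1$. By induction both subtrees have $(p-1)$-rank at most $q$, and again the tree has $p$-rank at most $q$. $\square$

The proof indicates how to build the list. A node with one small subtree becomes a guard for that subtree. At any other node, both subtrees are substantially smaller than the whole, and we can afford a split.

**Theorem 2.** *Let $p,q\ge0$, and let $T$ be a decision tree with $m$ leaves. If $\operatorname{rank}_p(T)\le q$, and in particular if $m<\Phi(p,q)$, then $T$ is equivalent to a $(p,q)$-decision list of length at most $m$ in which every guard is a single literal.*

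**Proof.** By Lemma 1 it suffices to treat the hypothesis $\operatorname{rank}_p(T)\le q$. We use induction on $m$, for all $p$ and $q$ together. A single leaf is covered by rule 1. Otherwise let $v$ be the variable at the root, and let $T_0$ and $T_1$ be the subtrees.

If $p\ge1$ and both subtrees have $(p-1)$-rank at most $q$, take $(p-1,q)$-decision lists $L_0$ and $L_1$ for them. The split $(\bar v\wedge L_0,\,L_1)$ is equivalent to $T$.

Otherwise $\operatorname{rank}_p(T_0)\oplus\operatorname{rank}_p(T_1)\le q$. Then $q\ge1$, one subtree has $p$-rank at most $q-1$, and the other has $p$-rank at most $q$. Take a $(p,q-1)$-decision list $L'$ for the first and a $(p,q)$-decision list $L''$ for the second. Let $y\in\{v,\bar v\}$ be the literal that leads to the first. Then $(y\wedge L',\,L'')$ is a $(p,q)$-decision list equivalent to $T$.

In both cases the lengths add up to at most $m$. $\square$

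Taking $p=0$ and $q=r$ recovers Blum's theorem. We will use two other choices.

**Corollary 3.** *A decision tree with at most $m$ leaves is equivalent to a $(p,q)$-decision list of length at most $m$, with single-literal guards, in each of the following cases:*

*(a) $p=\lceil w/2\rceil$ and $q=\lfloor w/2\rfloor$, where $w=\lceil\log m\rceil$;*

*(b) $q=\lfloor\log m/\log b\rfloor$ and $p=(b-1)(q+1)$, where $b\ge2$ is any integer.*

**Proof.** In (a) we have $p+q+1=w+1$ and $q+1\ge(w+1)/2$. By the symmetry of the binomial coefficients, $\Phi(p,q)>2^w\ge m$. In (b),
$$\Phi(p,q)\ge\binom{b(q+1)}{q+1}\ge b^{q+1}>m.\qquad\square$$

## 3. Learning the lists

In each *trial* of the mistake-bound model, the learner receives an example, predicts its label, and is then told the label given by the target function.

Our learners change state only when they receive a *correction*, that is, a labeled example on which their current prediction is wrong. They are defined on all sequences of corrections, whether or not these agree with any target. Such a learner has mistake bound $B$ for $f$ if, starting from its initial state, it cannot receive more than $B$ corrections that all agree with $f$.

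We need one lemma about schedules. For an integer $s\ge1$, let $u(s)$ be the exponent of the largest power of 2 dividing $s$. Each value $a\in\{0,\dots,j\}$ occurs $2^{j-a}$ times among $u(1),\dots,u(2^{j+1}-1)$, so
$$\sum_{1\le s<2^{j+1}}4^{u(s)}<2\cdot4^j.\tag{2}$$

**Lemma 4.** *Let $j\ge0$, and let $m_1,\dots,m_k$ be positive integers with sum less than $2^{j+1}$. Then there are integers $1\le s_1<\dots<s_k<2^{j+1}$ such that $m_i<2^{u(s_i)+1}$ for all $i$.*

**Proof.** We use induction on $j$. For $j=0$ the sequence is empty or consists of a single 1. Let $j\ge1$. If the sum is less than $2^j$, apply the induction hypothesis.

Otherwise let $h$ be the first index with $m_1+\dots+m_h\ge2^j$, and set $s_h=2^j$. The numbers before $m_h$ have sum less than $2^j$, and so do the numbers after it. Apply the induction hypothesis to each group, and add $2^j$ to the positions of the second group. This is valid because $u(s+2^j)=u(s)$ for $1\le s<2^j$. $\square$

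The idea of the learner is as follows. Every possible guard runs its own recursive learner, and is demoted when that learner makes too many mistakes. We pay for all possible guards, which accounts for the factor $n^q$. Every possible splitting variable also runs recursive learners, but these are combined by a weighted vote, so we pay only for the best variable.

**Theorem 5.** *Given integers $p,q\ge0$ and $m,g\ge1$, there is a deterministic learner for the $(p,q)$-decision lists of length at most $m$ whose guards have at most $g$ literals. It makes at most*
$$10\,\lceil\log(n+2)\rceil\; m^2\,20^{p+q}\,n^q$$
*mistakes and takes time $n^p(2n+1)^g\,\mathrm{poly}(n,p,q,\log m)$ per trial.*

**Proof.** Fix $g$; all guards below have at most $g$ literals. Put $\lambda=\lceil\log(n+2)\rceil$ and
$$B(p,q,j)=10\lambda\,4^j\,20^{p+q}\,n^q.$$
By induction on $p+q$, we construct for every $j\ge0$ a learner $A(p,q,j)$ with mistake bound $B(p,q,j)$ for all $(p,q)$-decision lists of length less than $2^{j+1}$. The theorem uses $j=\lfloor\log m\rfloor$. The construction makes no recursive calls when $p=q=0$, so the argument includes the base case.

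*The state.* Call a term $t$ on distinct variables a *candidate* if $1\le|t|\le\min(g,q)$. Each candidate has a position $\mathrm{pos}(t)$, initially 1, and is *live* while $\mathrm{pos}(t)<2^{j+1}$. A live candidate at position $s$ owns a copy of $A(p,q-|t|,u(s))$, started afresh when it reached that position.

There are also at most $n+2$ *experts*, each with initial weight 1. Two of them predict the constants 0 and 1. If $p\ge1$, there is one more for each variable $v$. It owns two copies of $A(p-1,q,j)$, and predicts with the first when $v=0$ and with the second when $v=1$.

*Prediction and correction.* There are two cases for an example $x$.

- **Case I: $x$ satisfies a live candidate.** Among these candidates select one, $t$, of least position, breaking ties by a fixed order. Predict as its copy does, and pass any correction to that copy. If $t$ is at position $s$ and its copy has now received $B(p,q-|t|,u(s))+1$ corrections, discard the copy and move $t$ to position $s+1$.
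- **Case II: $x$ satisfies no live candidate.** Predict by the weighted majority of the experts, with ties going to 1. On a correction, halve the weight of every expert that was wrong. If such an expert belongs to a variable, also pass the correction to the copy that it consulted.

*The form of the target.* Let the target $f$ be computed by a $(p,q)$-decision list of length less than $2^{j+1}$. Unwinding rule 2, we can write the list as
$$(t_1\wedge L_1,\ \dots,\ t_k\wedge L_k,\ L^*),\qquad k\ge0.$$
Each $t_i$ is a candidate, and $L_i$ is a $(p,q-|t_i|)$-decision list of some length $m_i$. The list $L^*$ is either a single item or a split of two $(p-1,q)$-decision lists. Choose $s_1<\dots<s_k$ for $m_1,\dots,m_k$ by Lemma 4.

We claim that $\mathrm{pos}(t_i)\le s_i$ for all $i$ at all times. Otherwise consider the first violation, at which some $t_i$ moves from $s_i$ to $s_i+1$. While $t_i$ was at position $s_i$, each $t_h$ with $h<i$ was live and had position at most $s_h<s_i$. So every example for which $t_i$ was selected in this period satisfied $t_i$ and none of $t_1,\dots,t_{i-1}$. On such examples $f$ agrees with $L_i$.

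Hence every correction received by the copy that $t_i$ owned at position $s_i$ agreed with $L_i$. Since $m_i<2^{u(s_i)+1}$, the induction hypothesis allows at most $B(p,q-|t_i|,u(s_i))$ such corrections. This is too few to move $t_i$, and the claim follows.

*Mistakes in Case I.* Write $B=B(p,q,j)$. By (2), a candidate with $i$ literals is selected in at most
$$\sum_{1\le s<2^{j+1}}\big(B(p,q-i,u(s))+1\big)\ \le\ 4\,B(p,q-i,j)\ =\ \frac{4B}{(20n)^i}$$
mistaken trials. There are at most $(2n)^i$ such candidates. So Case I accounts for at most $4B\sum_{i\ge1}10^{-i}=4B/9$ mistakes.

*Mistakes in Case II.* By the claim, all the $t_i$ stay live. An example in Case II therefore satisfies none of them, and its label is given by $L^*$.

If $L^*$ is a single item, the weight of one constant expert is never halved. If $L^*$ is a split on $v$, each of the two copies owned by the expert for $v$ receives only corrections that agree with the corresponding half of the split. By induction, the weight of that expert is halved at most $2B(p-1,q,j)=B/10$ times. In either event some expert always has weight at least $2^{-B/10}$.

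Each mistake in Case II multiplies the total weight by at most $3/4$. If there are $M$ such mistakes, then $2^{-B/10}\le(n+2)(3/4)^M$. Since $1/\log(4/3)<5/2$ and $\lambda\le B/10$,
$$M\le\tfrac52\,(B/10+\lambda)\le B/2.$$
The two cases together give at most $B$ mistakes, which completes the induction.

*Time.* We allocate a copy only when it is first consulted. In one trial, a copy consults either one copy with smaller $q$ or at most $n$ copies with smaller $p$. By induction, at most $(p+q+1)n^p$ copies are consulted in all, and only these can be corrected.

Each consulted copy examines at most $(2n+1)^g$ candidates and $n+2$ experts. We store a weight by recording how often it has been halved. Each copy receives at most one correction per mistake of the top-level learner, so all counters have $O(\log B)$ bits, where $B$ is the top-level bound. A sum of at most $n+2$ powers of 2 has at most $n+2$ nonzero binary digits. By storing only the places of these digits, we can evaluate a vote exactly in time $\mathrm{poly}(n,\log B)$. The time bound follows. $\square$

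The lists of Theorem 2 have $g=1$, which gives the bounds announced in the introduction.

**Corollary 6.** *Given $m\ge2$, decision trees with at most $m$ leaves over $n$ variables can be learned deterministically in the mistake-bound model with each of the following guarantees.*

*(a) With $w=\lceil\log m\rceil$: $O(m^7n^{\lfloor w/2\rfloor}\log n)$ mistakes and time $n^{\lceil w/2\rceil}\,\mathrm{poly}(n,\log m)$ per trial.*

*(b) For any fixed $\varepsilon>0$: $m^{O(1)}n^{\varepsilon\log m}\log n$ mistakes and time $n^{O(\log m)}$ per trial. The hidden constants depend on $\varepsilon$.*

*(c) If $m=n^{O(1)}$: $n^{O(\log n/\log\log n)}$ mistakes and time $n^{O(\log^2n/\log\log n)}$ per trial.*

**Proof.** Apply Theorem 5 with $g=1$. For (a), use Corollary 3(a) and the bound $20^w\le20m^5$.

For (b), use Corollary 3(b) with $b=\lceil2^{1/\varepsilon}\rceil$. Then $q\le\varepsilon\log m$ and $p+q<b(q+1)=O(\log m)$.

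For (c), use Corollary 3(b) with $b=\max(2,\lceil\log n\rceil)$. Then $q+1=O(\log n/\log\log n)$ and $p+q<b(q+1)$, so $20^{p+q}=n^{O(q+1)}$. $\square$

When $m=n^{\Theta(1)}$ and $n$ is large, applying (b) with $\varepsilon/2$ absorbs the factor $m^{O(1)}\log n$. This gives the entry in the table.

These bounds pass to the PAC model by the usual conversion [1]. Run a learner with mistake bound $B$ on random examples, and stop when one hypothesis survives $\lceil\eta^{-1}\ln((B+1)/\delta)\rceil$ consecutive trials. At most $B+1$ hypotheses are tried, so with probability at least $1-\delta$ the last has error at most $\eta$.

For example, take $m=n^{\Theta(1)}$ and constant $\eta$ and $\delta$. Part (a) then gives a distribution-free learner that uses $n^{(1/2+o(1))\log m}$ examples and total time $n^{(1+o(1))\log m}$. Its hypothesis is the state of the on-line learner, not a decision tree.

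## 4. Optimality of the containment

We now show that $\Phi(p,q)$ is the exact threshold, even if the list may have any length and guards of any permitted size.

For $d,k\ge1$ define a tree $S(d,k)$, with distinct variables at all its internal nodes, as follows.

- Its left subtree is a leaf labeled 0 if $d=1$, and is $S(d-1,k)$ otherwise.
- Its right subtree is a leaf labeled 1 if $d=1$ or $k=1$, and is $S(d-1,k-1)$ otherwise.

Trees of this shape appear, for a different purpose, as the apple trees of [10]. By Pascal's rule, $S(d,k)$ has $\sum_{i=0}^k\binom di$ leaves. It outputs 0 on the all-zero example and 1 on the all-one example.

Say that a function *contains* $(d,k)$ if, after some of its variables (possibly none) are fixed, it is computed by $S(d,k)$ up to a renaming of variables.

**Lemma 7.** *Let $F$ be the function computed by $S(d,k)$.*

*(a) $F$ contains $(d-1,k)$ if $d\ge2$, and contains $(d,k-1)$ if $k\ge2$.*

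*(b) Let $0\le i<\min(d,k)$. After at most $i$ variables are fixed in any way, $F$ still contains $(d-i,k-i)$.*

*(c) Let $d\ge2$. Every variable $v$ has a value such that, after $v$ is fixed to it, $F$ still contains $(d-1,k)$.*

**Proof.** The two subtrees have disjoint sets of variables, so we may restrict them independently.

(a) For the first statement, set the root variable to 0. For the second, use induction on $d$. If $d=1$ the two trees are the same. If $d\ge2$, restrict the left subtree to $S(d-1,k-1)$. Restrict the right subtree to $S(d-1,k-2)$ if $k\ge3$, and to the constant 1 if $k=2$.

(b) Use induction on $i$; the case $i=0$ is trivial. If $i\ge1$, then $d,k\ge2$. If the root variable is fixed, pass to the subtree it selects. If not, one of the subtrees has at most $i-1$ fixed variables, and we set the root variable to select it. Either way we reach $S(d-1,k')$, where $k'\in\{k-1,k\}$, with at most $i-1$ variables fixed. By induction this contains $(d-i,k'-i+1)$, and hence $(d-i,k-i)$ by (a).

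(c) Use induction on $d$. If $v$ is not in the left subtree, set both $v$ and the root variable to 0. Suppose now that $v$ is in the left subtree.

If $d=2$, set $v=0$ and set all variables of the right subtree to 1. This leaves $S(1,k)$. If $d\ge3$, the induction hypothesis gives a value of $v$ for which the left subtree can be restricted to $S(d-2,k)$. The right subtree is the leaf 1 if $k=1$, and otherwise can be restricted to $S(d-2,k-1)$ by (a). The result is $S(d-1,k)$. $\square$

**Theorem 8.** *For all $p,q\ge0$, the least number of leaves in a decision tree that has no equivalent $(p,q)$-decision list is exactly $\Phi(p,q)$. Here the number of variables is unrestricted.*

**Proof.** By Theorem 2 the number is at least $\Phi(p,q)$. The tree $S(p+q+1,q+1)$ has exactly $\Phi(p,q)$ leaves. So it suffices to prove that no $(p,q)$-decision list computes a function containing $(p+q+1,q+1)$.

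Suppose otherwise, and let $L$ be a shortest counterexample over all $p$ and $q$. Put $d=p+q+1$ and $k=q+1$. Let $Q$ be a subcube on which $L$ agrees with a copy of $S(d,k)$ whose variables are free in $Q$. This function is not constant, so $L$ is not a single item.

Suppose that $L=(t\wedge L',\,L'')$ arises from a guard with $i\le q$ literals. If $t$ is false throughout $Q$, then $L''$ is a shorter counterexample. Otherwise, making $t$ true fixes at most $i<\min(d,k)$ further variables, and $L'$ agrees with $L$ on the resulting subcube. By Lemma 7(b), the function of $L'$ contains $(d-i,k-i)$. Since $L'$ is a $(p,q-i)$-decision list, it is a shorter counterexample.

Finally, suppose that $L=(\bar v\wedge L_0,\,L_1)$ arises from a split. Then $p\ge1$, so $d\ge2$. If $v$ is fixed in $Q$, let $c$ be its value. If not, choose $c$ by Lemma 7(c). By Lemma 7(a) or 7(c), respectively, the function of $L_c$ contains $(d-1,k)$. Since $L_c$ is a $(p-1,q)$-decision list, it is again a shorter counterexample. $\square$

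In particular, suppose that $p+q=w$ and $q<\lfloor w/2\rfloor$. Then $\Phi(p,q)\le2^w$, so some tree with at most $2^w$ leaves has no equivalent $(p,q)$-decision list. Thus for $m=2^w$, the value of $q$ in Corollary 3(a) is the smallest possible with $p+q=w$. This is a limit on the containment; we do not claim that the mistake bounds of Corollary 6 are optimal for their running times.
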